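\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp Conditions for Control-Limit Harvesting\\ with Small Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fermentation batch accumulates protein and impurities at random rates, which must often be learned from a few observations. Wang, Xie, Martagan, Akcay and van Ravenstein modeled the harvesting decision as a Bayesian Markov decision process, and gave a sufficient condition for the optimal policy to be a control limit in the impurity level. We observe that no instance satisfies that condition, and we replace it with an explicit criterion that involves only the current posterior and can be checked once for all horizons. The criterion is asymptotically exact. In the undiscounted problem with a fixed sample size and vanishing noise, it identifies, including the constant, the smallest estimated growth rate that guarantees a control limit. Below that rate, learning alone can destroy the structure. When the impurity parameters are known, we give two closed-form inequalities that are necessary and sufficient for a control limit to exist for every horizon and protein specification. Apart from cases of equality, the same inequalities decide the Bayesian problem with large samples. In the published case study, the criterion holds for every nonconstant sample of three or more growth rates in the reported range.
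\end{abstract}

\section{Introduction}

Many biopharmaceuticals are made by growing cells in a bioreactor. The culture produces the target protein together with impurities, and an operator decides when to stop it. A convenient operating rule is a \emph{control limit}: given the protein level and what is known about the process, harvest if the impurity level exceeds a threshold. Wang et al.~\cite{wang} introduced a model of this decision in which the growth rates are learned during production, and they report that the control-limit form helped practitioners to validate the resulting policies. This paper studies when that form is optimal in their model.

\subsection{The Control-Limit Problem: Trade-offs and Challenges}

More impurity makes waiting less attractive, because the batch is closer to failure. It also makes harvesting less attractive, because purification costs more. A control limit requires the first effect to dominate. Proposition~3 of \cite{wang} gives a sufficient condition for this, but the condition cannot be met (Section~\ref{sec:old}). Our first question is therefore: \textit{(1) Which verifiable condition guarantees a control limit when data are scarce?}

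The difficulty comes from learning. The predictive growth rates have full support, so later observations may lead the decision maker to believe that impurity decays. Under such beliefs the control-limit structure can fail. Thus the structure itself cannot serve as the hypothesis of a backward induction. This raises two further questions: \textit{(2) How much model risk can the structure tolerate?} \textit{(3) What is the exact condition once model risk disappears?}

\subsection{Contributions}

Theorem~\ref{thm:main} answers the first question. It gives a control limit when the discounted median growth factor of the impurity, reduced by an explicit posterior weight, exceeds one. A second inequality is needed only when the protein revenue is large relative to the failure penalty. Nothing is assumed about future beliefs. The proof bounds the marginal cost of impurity from below by a posterior expectation, and this bound remains valid at beliefs where there is no control limit.

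Theorem~\ref{thm:noise} answers the second question in the undiscounted low-noise regime, where the criterion is exact to first order for every fixed sample size. Theorems~\ref{thm:PI} and~\ref{thm:large} answer the third. As a by-product, we bound the loss of the myopic policy without assuming that negative growth is impossible.

\section{Literature Review}

Our work is related to two streams of research: (1) harvesting and replacement models with failure risk, and (2) threshold structure in optimal stopping.

In the first stream, Martagan et al.~\cite{martagan} and Koca et al.~\cite{koca} analyze fermentation decisions when the process model is known. The closest work is \cite{wang}, from which we take the model, the monotonicity of the value function, the decomposition of the predictive variance, and the case study. We know of no later control-limit theorem for that model. In maintenance, Elwany et al.~\cite{elwany} obtain control-limit replacement policies for a degradation process with Bayesian updating. The feature that drives our analysis is the purification cost, which makes the reward from stopping deteriorate along with the state.

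In the second stream, the classical theory of monotone problems identifies when a one-step look-ahead rule is optimal \cite[Chapter~5]{ferguson}. Oh and \"Ozer~\cite{oh} derive threshold policies from properties of the benefit of continuing, and we work with the same function. In our problem the one-step benefit need not be monotone, even with known parameters. Lin and Yao~\cite{lin} and Christensen and Irle~\cite{christensen} prove threshold results for infinite-horizon stopping of a random walk with an increasing log-concave reward. These random-walk results do not cover an absorbing failure level, a second reward process, or unknown parameters.

We use several standard tools: Chebyshev's association inequality, Gaussian tail bounds, log-concavity of the normal distribution function \cite{bagnoli}, and convergence of derivatives of convex functions. Lemma~\ref{lem:t} is an instance of the concavity properties studied by Borell~\cite{borell}. The policy in the proof of Theorem~\ref{thm:noise} exploits the option value of learning, an idea familiar from bandit problems \cite{gittins}.

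\section{Model}

Sections~\ref{sec:process} and~\ref{sec:mdp} recall the model of \cite{wang}. Section~\ref{sec:norm} rescales it and defines the structure of interest.

\subsection{Fermentation Process and Bayesian Learning}\label{sec:process}

The protein and impurity levels evolve as
\[
p_{t+1}=\min\{p_te^{\Phi_t},\bar P\},\qquad i_{t+1}=\min\{i_te^{\Psi_t},\bar I\}.
\]
Given the parameters, all growth rates are independent, with $\Phi_t\sim\mathcal N(\mu^{(p)},\sigma^{(p)2})$ and $\Psi_t\sim\mathcal N(\mu,\sigma^2)$. The two parameter pairs have independent normal-inverse-gamma priors. Symbols without a superscript refer to the impurity. Its \emph{knowledge state} is $\K=(\alpha,\nu,\lambda,\beta)$, with $\nu,\lambda,\beta>0$, and means that
\[
\sigma^2\sim\mathrm{Inv}\Gamma(\lambda,\beta),\qquad \mu\mid\sigma\sim\mathcal N(\alpha,\sigma^2/\nu).
\]
An observation $\psi$ changes it to
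\[
\K'(\psi)=\Big(\alpha+\frac{\psi-\alpha}{\nu+1},\ \nu+1,\ \lambda+\frac12,\ \beta+\frac{\nu(\psi-\alpha)^2}{2(\nu+1)}\Big).
\]
We write $F$ and $f$ for the predictive distribution function and density of the next impurity growth rate $\Psi$. Given $\sigma$ alone, $\Psi\sim\mathcal N(\alpha,(1+1/\nu)\sigma^2)$. Hence $F$ is a Student distribution with center $\alpha$ and $2\lambda$ degrees of freedom. Under \emph{perfect information} the impurity parameters have known values $(\mu_c,\sigma_c)$ with $\sigma_c>0$, and $F$ is normal.

The \emph{protein state} $\xi$ consists of $p$ and the protein knowledge state. We also allow the protein parameters to be known. A \emph{protein specification} is a choice of $\xi$, of $\bar P>p$, and of the unit revenue $c_1$ introduced below.

\subsection{Markov Decision Process Model}\label{sec:mdp}

\noindent\underline{Actions.} At each epoch $t=0,\dots,\bar T$ the batch is either continued or harvested. Harvesting is compulsory if $p=\bar P$, $i=\bar I$ or $t=\bar T$. We index by the number $n=\bar T-t$ of remaining periods.

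\noindent\underline{Rewards.} Continuing costs $c_u>0$. Harvesting yields $r_h(p,i)=c_0+c_1p-c_2i$ if $i<\bar I$, and $-r_f$ if $i=\bar I$. Here $c_0\ge0$, $c_1,c_2>0$ and $r_f>c_2\bar I$. The discount factor is $\gamma\in(0,1]$.

\noindent\underline{Value Function.} Where harvesting is compulsory, $V_n$ is the harvesting reward. Elsewhere,
\[
V_n(i,\xi,\K)=\max\big\{r_h(p,i),\,-c_u+\gamma\E[V_{n-1}(i',\xi',\K'(\Psi))]\big\},
\]
where primes denote the next state. Note that $\xi'$ is independent of $\Psi$.

\subsection{Normalization and Control Limits}\label{sec:norm}

Let $x=\ln(\bar I/i)$ be the logarithmic distance to failure, and put
\[
\kappa=\frac{r_f+c_0}{c_2\bar I}-1,\qquad
\chi=\frac{\gamma r_f+c_0+c_u}{c_2\bar I},\qquad
a(p)=\frac{c_1p}{c_2\bar I}.
\]
Then $\kappa>0$ and $\chi>\gamma(1+\kappa)$. In particular, $\chi>1$ when $\gamma=1$. Set $W_n=(V_n+r_f)/(c_2\bar I)$ for $x>0$ and $W_n=0$ for $x\le0$, so that
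\[
W_0=(1+\kappa+a(p)-e^{-x})\one\{x>0\}.
\]
For $n\ge1$, the advantage of continuing over harvesting, in units of $c_2\bar I$, is
\begin{equation}\label{eq:D}
D_n(x,\xi,\K)=\gamma\E[W_{n-1}(x-\Psi,\xi',\K'(\Psi))]-\chi-a(p)+e^{-x}.
\end{equation}
This formula defines $D_n$ for all real $x$. We have $W_n=W_0+D_n^+$ if $x>0$ and $p<\bar P$, and $W_n=W_0$ otherwise. Since $V_n\le c_0+c_1\bar P$,
\begin{equation}\label{eq:bounds}
W_0\le W_n\le(1+\kappa+a(\bar P))\one\{x>0\}.
\end{equation}

\begin{definition}
Fix $n\ge1$, $\K$, and $\xi$ with $0<p<\bar P$. There is a \emph{control limit} if, for some $i^*\in[0,\bar I]$, continuing is the only optimal action for $0<i<i^*$ and harvesting is the only optimal action for $i^*<i<\bar I$. There is a \emph{reversal} if $D_n(x_1)>0>D_n(x_2)$ for some $0<x_1<x_2$.
\end{definition}

In a reversal, every optimal policy harvests a cleaner batch and continues a dirtier one.

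\section{Analysis}

Section~\ref{sec:old} examines the existing condition. Sections~\ref{sec:main} and~\ref{sec:noise} present the new criterion and its sharpness. Section~\ref{sec:PI} treats perfect information and large samples, and Section~\ref{sec:myopic} treats the myopic policy. The proofs are in the Appendix.

\subsection{The Existing Sufficient Condition}\label{sec:old}

With $x^\pm=\ln(\bar I/i^\pm)$, Proposition~3 of \cite{wang} assumes that
\begin{equation}\label{eq:old}
c_2(i^+-i^-)\le\gamma r_f[F(x^-)-F(x^+)]-\gamma c_1\bar P F(x^-)\quad\text{for all } i^+>i^-.
\end{equation}

\begin{proposition}\label{prop:old}
(i) Condition \eqref{eq:old} fails in every instance of the model.

(ii) If $\gamma\kappa e^xf(x)>1$ for all $x>0$, there is a control limit for every $n$ and every protein specification.
\end{proposition}

Part (ii) is the direct repair of \eqref{eq:old}. A Student density has polynomial tails, so at any given knowledge state a large enough failure penalty yields a control limit. However, the penalty required in (ii) tends to infinity as the predictive distribution approaches a normal one. A useful condition must also exploit the growth of the purification cost.

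\subsection{Control Limits under Model Risk}\label{sec:main}

Suppose that $\chi>1$, and define
\begin{equation}\label{eq:sigmabar}
q=\frac{\chi-1}{\gamma(1+\kappa+a(\bar P))},\qquad
\bar\sigma=\frac{\gamma\kappa\,\min\{1,2q\}^{1+1/(2\lambda)}}{\sqrt{2\pi(1+1/\nu)}}.
\end{equation}
Continuing can be optimal only if the batch survives the next period with probability greater than $q$. The number $\bar\sigma$ is a volatility tolerance, and it grows with the failure penalty. Define the weights
\[
\omega_j=\min\{1,\gamma e^\mu\}^j\min\{1,\bar\sigma/\sigma\},\qquad
\omega_\infty=\one\{\gamma e^\mu\ge1\}\min\{1,\bar\sigma/\sigma\}.
\]

\begin{theorem}\label{thm:main}
Let $\chi>1$ and $n\ge1$. Suppose that, under the current knowledge state $\K$,
\begin{equation}\label{eq:main}
\gamma e^\alpha\,\E[\omega_{n-1}]>1.
\end{equation}
If $q<1/2$, suppose also that $\bar\sigma\E[1/\sigma]>1$. Then there is a control limit at $(n,\xi,\K)$ for every protein state $\xi$. If \eqref{eq:main} holds with $\omega_\infty$ in place of $\omega_{n-1}$, the conclusion holds for all $n$.
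\end{theorem}

When $\bar\sigma$ is far above the plausible values of $\sigma$, the horizon-free form of \eqref{eq:main} is essentially
\[
\gamma e^\alpha\Pr(\gamma e^\mu\ge1)>1 .
\]
Model risk then enters through one number, the posterior probability that the discounted impurity tends to grow.

For $\lambda>1$, Proposition~1 of \cite{wang} splits the predictive variance into the inherent stochasticity $\hat\sigma^2=\E[\sigma^2]=\beta/(\lambda-1)$ and the model risk $\check\sigma^2=\mathrm{Var}(\mu)=\hat\sigma^2/\nu$. These give a test that needs no integration.

\begin{corollary}\label{cor:var}
Let $\chi>1$, $\lambda>1$ and $\gamma e^\alpha>1$. There is a control limit for all $n$ and $\xi$ if $\hat\sigma<\bar\sigma$ and
\begin{equation}\label{eq:var}
\frac{\check\sigma^2}{2(\alpha+\ln\gamma)^2}+\frac{4\hat\sigma^2}{27\bar\sigma^2}<1-\frac{1}{\gamma e^\alpha}.
\end{equation}
\end{corollary}

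\subsection{Sharpness with Small Data}\label{sec:noise}

We now fix $\nu$ and $\lambda$, which represent the sample size, and let the noise parameter $\beta$ tend to zero. Define
\begin{equation}\label{eq:alphastar}
\alpha_*(\beta)=\left[\frac{\Gamma(\lambda+1/2)}{2\sqrt\pi\,\Gamma(\lambda+1)}\Big(\frac{2\beta}{\nu}\Big)^{\lambda}\right]^{1/(2\lambda+1)}.
\end{equation}

\begin{theorem}\label{thm:noise}
Let $\gamma=1$. Fix $\nu,\lambda,c_0,c_2,r_f,\bar I,\bar P$ and constants $\bar c,\rho>0$, and let $\K=(\rho\,\alpha_*(\beta),\nu,\lambda,\beta)$. The following hold for all sufficiently small $\beta$.
\begin{itemize}
\item[(i)] If $\rho>1$, the hypotheses of Theorem~\ref{thm:main} hold, and there is a control limit, for all $n$, $\xi$, $c_u>0$ and $c_1\in(0,\bar c]$.
\item[(ii)] If $\rho<1$, there is a reversal for some $n$, $\xi$, $c_u>0$ and $c_1\in(0,\bar c]$.
\end{itemize}
\end{theorem}

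Thus, among criteria that are uniform over these horizons and costs, Theorem~\ref{thm:main} has the best exponent and the best constant.

The predictive scale is of order $\sqrt\beta$, and $\alpha_*(\beta)/\sqrt\beta\to\infty$. Reversals can therefore occur when the estimated growth rate is arbitrarily many standard errors above zero. The reason is a small posterior chance that impurity decays. The value of exploring this possibility increases with the current impurity level, so it may pay to continue only the dirtier batch.

\subsection{Perfect Information and Large Samples}\label{sec:PI}

Define
\begin{equation}\label{eq:chistar}
g(x)=1-\gamma\E[e^\Psi;\Psi<x],\qquad
\chi^*=\gamma F(0)+g(0)\Big(1+\frac{F(0)}{f(0)}\Big).
\end{equation}
Let $\mathsf N$ be the standard normal distribution function. Under perfect information,
\[
F(0)=\mathsf N(-\mu_c/\sigma_c),\qquad g(0)=1-\gamma e^{\mu_c+\sigma_c^2/2}\,\mathsf N(-\mu_c/\sigma_c-\sigma_c).
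\]

\begin{theorem}\label{thm:PI}
Under perfect information on the impurity, there is a control limit for every $n$ and every protein specification if and only if
\begin{equation}\label{eq:PI}
\gamma e^{\mu_c+\sigma_c^2/2}\ge1\qquad\text{and}\qquad\chi\ge\chi^*.
\end{equation}
If \eqref{eq:PI} fails, some protein specification has a reversal at $n=1$.
\end{theorem}

The first inequality says that waiting does not lower the expected discounted purification cost of a batch far from failure. The second excludes gambling on a batch that has almost failed. If $\mu_c>0$, the Gaussian tail bound gives
\begin{equation}\label{eq:chibound}
\chi^*\le1+F(0)+\sigma_c^2/\mu_c .
\end{equation}
In the setting of Theorem~\ref{thm:noise}, the point estimates $\mu_c=\alpha$ and $\sigma_c^2=\beta/\lambda$ therefore satisfy \eqref{eq:PI} for small $\beta$, whatever $c_u$ is. The reversals in that theorem are caused by model risk and learning.

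We say that knowledge states $\K_J$ \emph{converge to} $(\mu_c,\sigma_c)$ if $\alpha_J\to\mu_c$, $\beta_J/\lambda_J\to\sigma_c^2$ and $\nu_J,\lambda_J\to\infty$. By the strong law of large numbers, this holds almost surely for the posterior after $J$ independent observations from $\mathcal N(\mu_c,\sigma_c^2)$.

\begin{theorem}\label{thm:large}
Let $\K_J$ converge to $(\mu_c,\sigma_c)$.
\begin{itemize}
\item[(i)] Suppose that both inequalities in \eqref{eq:PI} are strict, and fix $n$, $c_1$ and $\bar P$. For all sufficiently large $J$, there is a control limit at $(n,\xi,\K_J)$ simultaneously for all $\xi$.
\item[(ii)] If \eqref{eq:PI} fails, some protein specification has a reversal at $(1,\xi,\K_J)$ for all sufficiently large $J$.
\end{itemize}
\end{theorem}

Unlike \eqref{eq:PI}, the tolerance $\bar\sigma$ depends on $c_1\bar P$. This dependence cannot simply be deleted. The construction of a reversal when $\chi<\chi^*$ also applies to a Student predictive distribution. For $\gamma=1$, fixed $\alpha,\nu,\lambda>0$ and $\beta\to0$, that distribution has $F(0)\to0$ and $F(0)/f(0)\to\alpha/(2\lambda)$, so $\chi^*\to1+\alpha/(2\lambda)$. If $\chi$ is below this limit, then for every small $\beta$ some protein specification has a reversal. Yet the inequalities of Theorem~\ref{thm:main} would hold for small $\beta$ with any fixed positive $\bar\sigma$.

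\subsection{Myopic Policy}\label{sec:myopic}

The myopic policy harvests when $D_1\le0$. Since $D_n\ge D_1$, its decisions to continue are optimal. Proposition~4 of \cite{wang} treats its decisions to harvest under three assumptions: a lower bound on the protein level, an inequality over all pairs of impurity levels, and the convention that growth rates are never negative. We keep the first, which is \eqref{eq:plow} below. We replace the second by \eqref{eq:PI} and quantify the effect of the third.

\begin{corollary}\label{cor:myopic}
Suppose that all growth parameters are known and that \eqref{eq:PI} holds. Consider a state with $p<\bar P$ and $i<\bar I$ at which the myopic policy harvests and
\begin{equation}\label{eq:plow}
\gamma F(x)\,\E[e^\Phi;pe^\Phi<\bar P]\le1 .
\end{equation}
Then
\[
0\le V_n-r_h(p,i)\le c_1\bar P\sum_{j=1}^{n-1}\Big[\mathsf N\big(-\sqrt j\,\mu_c^{(p)}/\sigma_c^{(p)}\big)+\mathsf N\big(-\sqrt j\,\mu_c/\sigma_c\big)\Big].
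\]
\end{corollary}

\section{Numerical Analysis}

The case study of \cite{wang} has $c_0=0$, $c_1=10$, $c_2=1$, $c_u=2$, $r_f=880$, $\bar P=30$, $\bar I=50$ and $\gamma=1$. Hence $\kappa=16.6$, $\chi=17.64$ and $q=832/1180>1/2$. The reported production growth rates lie in $[0.2,0.6]$.

\noindent\textbf{Small data.} Take any $J\ge3$ impurity growth rates in this interval, not all equal. Let $\alpha$ be their mean and $s^2$ their mean squared deviation. The noninformative prior of \cite{wang} gives $\K=(\alpha,J,J/2,Js^2/2)$, so $\bar\sigma\ge16.6/\sqrt{8\pi/3}>5.7$. Averaging $(0.6-\psi)(\psi-0.2)\ge0$ over the sample, as in \cite{bhatia}, gives
\[
s^2\le(0.6-\alpha)(\alpha-0.2)\le\min\{0.04,\ \alpha^2/3\}.
\]
Thus $\hat\sigma^2=Js^2/(J-2)\le0.12$ and $\check\sigma^2=s^2/(J-2)\le\alpha^2/3$. The left side of \eqref{eq:var} is at most $1/6+0.001$, and the right side is at least $1-e^{-0.2}>0.18$. Every such sample therefore gives a control limit, at every protein state and for every horizon.

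\noindent\textbf{Perfect information.} Both growth rates have mean $0.488$ and standard deviation $0.144$. By \eqref{eq:chibound}, $\chi^*<1.043$. A penalty of $51$, in place of $880$, would already satisfy \eqref{eq:PI}. The bound in Corollary~\ref{cor:myopic} is below $0.22$ for all $n$, compared with a reported optimal batch value of about $177$. By contrast, the pairwise inequality in Proposition~4 of \cite{wang} fails for these parameters. At impurity levels $2$ and $3$, its left side is $1$ and its right side is at most $880\,\mathsf N(-16)$.

\section{Conclusions}

A control limit in the Bayesian harvesting problem can be certified from the current posterior, even though later posteriors may lack one. The criterion is exact to first order in the undiscounted low-noise regime. With known impurity parameters, the exact condition consists of two closed-form inequalities.

Our necessity results concern guarantees that are uniform over a class of instances. A particular instance may have a control limit outside our conditions. An exact characterization at every finite knowledge state remains open, as do the sharp low-noise boundary under discounting and the shape of the harvest region in the protein direction.

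\begin{thebibliography}{99}

\bibitem{wang} B.~Wang, W.~Xie, T.~Martagan, A.~Akcay, and B.~van Ravenstein. Biomanufacturing harvest optimization with small data. \emph{Production and Operations Management}, 33:2381--2400, 2024. arXiv:2101.03735, whose numbering we follow.

\bibitem{martagan} T.~Martagan, A.~Krishnamurthy, and C.~T. Maravelias. Optimal condition-based harvesting policies for biomanufacturing operations with failure risks. \emph{IIE Transactions}, 48(5):440--461, 2016.

\bibitem{koca} Y.~Koca, T.~Martagan, I.~Adan, L.~Maillart, and B.~van Ravenstein. Increasing biomanufacturing yield with bleed--feed: Optimal policies and insights. \emph{Manufacturing \& Service Operations Management}, 25(1):108--125, 2023.

\bibitem{elwany} A.~H. Elwany, N.~Z. Gebraeel, and L.~M. Maillart. Structured replacement policies for components with complex degradation processes and dedicated sensors. \emph{Operations Research}, 59:684--695, 2011.

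\bibitem{ferguson} T.~S. Ferguson. \emph{Optimal Stopping and Applications}. Electronic text, UCLA.

\bibitem{oh} S.~Oh and \"O.~\"Ozer. Characterizing the structure of optimal stopping policies. \emph{Production and Operations Management}, 25:1820--1838, 2016.

\bibitem{lin} Y.-S. Lin and Y.-C. Yao. One-sided solutions for optimal stopping problems with logconcave reward functions. arXiv:1710.04339.

\bibitem{christensen} S.~Christensen and A.~Irle. A general method for finding the optimal threshold in discrete time. arXiv:1710.08250.

\bibitem{bagnoli} M.~Bagnoli and T.~Bergstrom. Log-concave probability and its applications. \emph{Economic Theory}, 26:445--469, 2005.

\bibitem{borell} C.~Borell. Convex set functions in $d$-space. \emph{Periodica Mathematica Hungarica}, 6:111--136, 1975.

\bibitem{gittins} J.~C. Gittins. Bandit processes and dynamic allocation indices. \emph{Journal of the Royal Statistical Society, Series B}, 41:148--177, 1979.

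\bibitem{bhatia} R.~Bhatia and C.~Davis. A better bound on the variance. \emph{American Mathematical Monthly}, 107:353--357, 2000.

\end{thebibliography}

\appendix

\section{Auxiliary Results}

We always establish a control limit through the \emph{crossing property}
\begin{equation}\label{eq:SC}
0<x_1<x_2\ \text{ and }\ D_n(x_1)\ge0\quad\Longrightarrow\quad D_n(x_2)>D_n(x_1).
\end{equation}
It gives the control limit $i^*=\bar Ie^{-x^*}$, where $x^*=\inf\{x>0:D_n(x)\ge0\}$ and $\inf\emptyset=\infty$. It also implies that $D_n^+$, and hence $W_n+e^{-x}$, is nondecreasing on $(0,\infty)$.

\begin{lemma}\label{lem:slope}
(i) $W_n$ is nondecreasing in $x$.

(ii) Let $v:\mathbb R\to[0,1]$ be measurable. Suppose that $y\mapsto W_{n-1}(y,\xi',\K'(\psi))+v(\psi)e^{-y}$ is nondecreasing on $(0,\infty)$ for all $\psi$ and $\xi'$. Put
\[
M(x)=\gamma\E[v(\Psi)e^\Psi;\Psi<x]+\gamma\kappa e^xf(x).
\]
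Then, for $x_1<x_2$,
\[
D_n(x_2)-D_n(x_1)\ge\int_{x_1}^{x_2}e^{-x}(M(x)-1)\,dx .
\]
\end{lemma}

\begin{proof}
Part (i) is contained in Proposition~2 of \cite{wang}. It follows by induction: $W_0$ is nonnegative and nondecreasing, and for $x>0$ we have $W_0+D_n=1+\kappa-\chi+\gamma\E[W_{n-1}(x-\Psi,\xi',\K'(\Psi))]$.

For (ii), consider
\[
y\mapsto W_{n-1}(y,\xi',\K'(\psi))-\kappa\one\{y>0\}-v(\psi)(1-e^{-y})^+ .
\]
This function vanishes for $y\le0$. On $(0,\infty)$ it is nondecreasing by hypothesis and nonnegative by \eqref{eq:bounds}. It is therefore nondecreasing on $\mathbb R$. By \eqref{eq:D}, $D_n$ is the sum of a nondecreasing function and
\[
\gamma\kappa F(x)+\gamma\E[v(\Psi)(1-e^{\Psi-x})^+]+e^{-x},
\]
whose derivative is the continuous function $e^{-x}(M(x)-1)$.
\end{proof}

\begin{lemma}\label{lem:t}
The Student predictive distribution satisfies $f(x)\ge f(\alpha)(2F(x))^{1+1/(2\lambda)}$ for $x\le\alpha$.
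\end{lemma}

\begin{proof}
After an increasing affine change of variable, we may assume that $\alpha=0$ and $f(x)=f(0)(1+x^2)^{-\lambda-1/2}$. Let $x\le0$ and $s=\sqrt{1+x^2}$. For $u\ge0$ we have $1+(x-su)^2\ge s^2(1+u^2)$. Hence
\[
F(x)=s\int_0^\infty f(x-su)\,du\le s^{-2\lambda}\int_0^\infty f(u)\,du=\tfrac12s^{-2\lambda}.
\]
The claim follows from $f(x)=f(0)s^{-2\lambda-1}$.
\end{proof}

\section{Proofs}

\noindent\textbf{Proof of Proposition~\ref{prop:old}}

(i) Fix $i^-\in(0,\bar I)$ and let $i^+\downarrow i^-$. The left side of \eqref{eq:old} tends to zero, and the right side tends to $-\gamma c_1\bar PF(x^-)<0$.

(ii) Lemma~\ref{lem:slope} with $v=0$ shows that $D_n$ is strictly increasing on $(0,\infty)$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}}

Keep $\bar\sigma$, and hence the functions $\omega_j$ of $(\mu,\sigma)$, fixed throughout. Call a knowledge state \emph{admissible} if its parameters satisfy
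\begin{equation}\label{eq:adm}
\bar\sigma\sqrt{2\pi(1+1/\nu)}\le\gamma\kappa\min\{1,2q\}^{1+1/(2\lambda)}.
\end{equation}
The state in the theorem is admissible. Every update of an admissible state is admissible, because $\nu$ and $\lambda$ increase. In Steps 1--4, $\K$ is an arbitrary admissible state, and \eqref{eq:main} is not assumed. Put $w_j(\K)=\E[\omega_j]\in[0,1]$, and for $j\ge1$ put
\[
M_j(x)=\gamma\E[\omega_{j-1}e^\Psi;\Psi<x]+\gamma\kappa e^xf(x).
\]
Bayes' rule gives $w_{j-1}(\K'(\Psi))=\E[\omega_{j-1}\mid\Psi]$. Thus $M_j$ is the function $M$ of Lemma~\ref{lem:slope} for $v(\psi)=w_{j-1}(\K'(\psi))$.

\emph{Step 1: where continuing can be optimal.} Let $X=\{x>0:F(x)>q\}$, which is a right half-line or empty. If $x>0$ and $D_j(x)\ge0$, then \eqref{eq:D} and \eqref{eq:bounds} give $\gamma(1+\kappa+a(\bar P))F(x)>\chi-1$. Hence $x\in X$.

\emph{Step 2: if $x>0$ and $x\ge\alpha$, then}
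\begin{equation}\label{eq:above}
M_j(x)\ge\max\{w_j(\K),\ \gamma e^\alpha w_{j-1}(\K)\}.
\end{equation}
Let $f(\cdot\mid\sigma)$ be the density of $\Psi$ given $\sigma$. The bound $2\mathsf N(-z)\le e^{-z^2/2}$ for $z\ge0$ gives
\[
2\Pr(\Psi\ge x\mid\sigma)\le\sigma\sqrt{2\pi(1+1/\nu)}\,f(x\mid\sigma).
\]
Since $\omega_{j-1}\le\bar\sigma/\sigma$, it follows from \eqref{eq:adm} that $2\E[\omega_{j-1};\Psi\ge x]\le\gamma\kappa f(x)$. Therefore
\[
M_j(x)\ge\E[\omega_{j-1}u(\Psi)],\qquad u(y)=\gamma e^y\one\{y<x\}+2e^x\one\{y\ge x\}.
\]
The function $u$ is positive, bounded and nondecreasing. For all real $m$ and $z$,
\begin{equation}\label{eq:pair}
\tfrac12[u(m+z)+u(m-z)]\ge\min\{\gamma e^m,e^x\}.
\end{equation}
Indeed, if both arguments are below $x$, this follows from convexity of the exponential. Otherwise one of the two values is $2e^x$.

Given $(\mu,\sigma)$, the law of $\Psi$ is symmetric about $\mu$. As $x>0$, \eqref{eq:pair} yields $\E[u(\Psi)\mid\mu,\sigma]\ge\min\{\gamma e^\mu,1\}$. This proves $M_j(x)\ge w_j(\K)$.

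Given $\sigma$ alone, the law of $\Psi$ is symmetric about $\alpha$. As $x\ge\alpha$, \eqref{eq:pair} yields $\E[u(\Psi)\mid\sigma]\ge\gamma e^\alpha$. For fixed $\sigma$, both $\omega_{j-1}$ and $\E[u(\Psi)\mid\mu,\sigma]$ are nondecreasing in $\mu$, so their conditional covariance is nonnegative. Hence
\[
\E[\omega_{j-1}u(\Psi)\mid\sigma]\ge\gamma e^\alpha\,\E[\omega_{j-1}\mid\sigma].
\]
Taking expectations completes the proof of \eqref{eq:above}.

\emph{Step 3: if $x\in X$ and $x<\alpha$, then $q<1/2$ and}
\begin{equation}\label{eq:below}
M_j(x)\ge\bar\sigma\E[1/\sigma]\ge w_j(\K).
\end{equation}
Here $q<F(x)<1/2$. Lemma~\ref{lem:t} gives
\[
M_j(x)\ge\gamma\kappa f(x)\ge\gamma\kappa(2q)^{1+1/(2\lambda)}f(\alpha).
\]
Now use $f(\alpha)=\E[1/\sigma]/\sqrt{2\pi(1+1/\nu)}$, inequality \eqref{eq:adm}, and $\omega_j\le\bar\sigma/\sigma$.

\emph{Step 4: the marginal cost of impurity.} We claim that, for all $j\ge0$, all $\xi$ and all admissible $\K$,
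\begin{equation}\label{eq:ind}
W_j(x_2)-W_j(x_1)\ge w_j(\K)(e^{-x_1}-e^{-x_2})\qquad(0<x_1<x_2).
\end{equation}
If $W_j(x_1)=W_0(x_1)$, the left side is at least $W_0(x_2)-W_0(x_1)=e^{-x_1}-e^{-x_2}$, and \eqref{eq:ind} holds. This covers $j=0$ and $p=\bar P$.

Otherwise $j\ge1$ and $D_j(x_1)>0$, so $[x_1,x_2]\subset X$ by Step~1. By induction, the claim holds for $j-1$ at every updated state, and Lemma~\ref{lem:slope}(ii) applies. We have $W_j\ge W_0+D_j$ at $x_2$, with equality at $x_1$. Thus
\[
W_j(x_2)-W_j(x_1)\ge\int_{x_1}^{x_2}e^{-x}M_j(x)\,dx .
\]
Steps 2 and 3 give $M_j\ge w_j(\K)$ on $X$, which proves \eqref{eq:ind}.

\emph{Step 5: conclusion.} Return to the state in the theorem. Its hypotheses, with \eqref{eq:above} and \eqref{eq:below}, give $M_n>1$ on $X$. By Step~4 and Lemma~\ref{lem:slope}(ii), $D_n$ is strictly increasing on $X$. Together with Step~1, this proves \eqref{eq:SC}. The last assertion of the theorem follows from $\omega_{n-1}\ge\omega_\infty$. \qed

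\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:var}}

Jensen's inequality gives $\bar\sigma\E[1/\sigma]\ge\bar\sigma/\hat\sigma>1$. Also,
\[
1-\E[\omega_\infty]\le\Pr(\mu<-\ln\gamma)+\E[(1-\bar\sigma/\sigma)^+].
\]
By symmetry and Chebyshev's inequality, the first term is at most $\check\sigma^2/(2(\alpha+\ln\gamma)^2)$. Since $(1-1/y)^+\le4y^2/27$ for $y>0$, the second is at most $4\hat\sigma^2/(27\bar\sigma^2)$. Thus \eqref{eq:var} implies $\gamma e^\alpha\E[\omega_\infty]>1$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:noise}}

Put $\varepsilon=\alpha_*(\beta)$. As $\beta\to0$, both $\varepsilon$ and $\beta/\varepsilon^2$ tend to zero. Write
\[
\sigma=\varepsilon r,\qquad \mu=\varepsilon\hat\mu,\qquad \hat\mu=\rho+rZ_0/\sqrt\nu,\qquad S_j=j\hat\mu+r(Z_1+\dots+Z_j),
\]
where $Z_0,Z_1,\dots$ are independent standard normal variables, independent of $r$. The sum of the next $j$ impurity growth rates is $\varepsilon S_j$.

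By \eqref{eq:alphastar}, the number $C_0=2\beta^\lambda\varepsilon^{-2\lambda-1}/\Gamma(\lambda)$ does not depend on $\beta$. Let $\mathfrak m$ be the product of the measure $C_0r^{-2\lambda-1}dr$ on $(0,\infty)$ and the law of $(Z_j)$. The inverse-gamma density shows that the law of $(r,(Z_j))$ is
\begin{equation}\label{eq:measure}
d\Pr=\varepsilon\,e^{-\beta/(\varepsilon r)^2}\,d\mathfrak m\le\varepsilon\,d\mathfrak m .
\end{equation}
Integrate first in $r$, and use $\E[(Z_0^-)^{2\lambda}]=2^{\lambda-1}\Gamma(\lambda+1/2)/\sqrt\pi$. This gives
\begin{equation}\label{eq:mass}
\mathfrak m(\hat\mu<0)=\frac{C_0}{2\lambda}\,\frac{\E[(Z_0^-)^{2\lambda}]}{(\rho\sqrt\nu)^{2\lambda}}=\rho^{-2\lambda}.
\end{equation}

(i) For all $c_u>0$ and $c_1\le\bar c$ we have $q\ge\kappa/(1+\kappa+\bar c\bar P/(c_2\bar I))$. Hence $\bar\sigma\ge\sigma_0$ for a fixed $\sigma_0>0$. By \eqref{eq:measure} and \eqref{eq:mass},
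\[
1-\E[\omega_\infty]\le\varepsilon\rho^{-2\lambda}+\varepsilon\,\mathfrak m(r>\sigma_0/\varepsilon)=\varepsilon(\rho^{-2\lambda}+o(1)).
\]
Therefore $e^\alpha\E[\omega_\infty]\ge1+\varepsilon(\rho-\rho^{-2\lambda}+o(1))>1$ for small $\beta$. Moreover, $\E[1/\sigma]$ is a constant multiple of $\beta^{-1/2}$, so $\sigma_0\E[1/\sigma]>1$ for small $\beta$. Theorem~\ref{thm:main} applies.

(ii) For $\delta,B>0$, define
\[
A=\{|S_1-\rho|>\delta\},\qquad G=A\cap\Big\{\hat\mu<0,\ \sup_{j\ge1}S_j<B\Big\}.
\]
Since $S_1-\rho=r(Z_0/\sqrt\nu+Z_1)$, integration in $r$ shows that $\mathfrak m(A)<\infty$. By the strong law, $G$ increases to $\{\hat\mu<0\}$, up to a null set, as $\delta\downarrow0$ and $B\uparrow\infty$. As $\rho^{-2\lambda}>\rho$, we can fix $\delta$ and $B$, independently of $\beta$, such that
\[
\mathfrak m(G)>\rho+\delta .
\]

Start from $x=1$, that is, from $i=\bar I/e$. Let $\tau=1$ outside $A$, and let $\tau=\inf\{j\ge1:S_j\ge B\}$ on $A$. This is a stopping time of the observations. Take $\beta$ so small that $\varepsilon\max\{B,\rho+\delta\}<1$. Then no failure occurs before $\tau$. Define the bounded function
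\[
L(y)=e^y\one\{y<1\}+(1+\kappa)e\,\one\{y\ge1\}.
\]
Excluding protein revenue, the harvesting reward at $\tau\wedge n$ is $c_0-c_2iL(\varepsilon S_{\tau\wedge n})$. This formula includes the case of failure.

On $\{\tau=\infty\}$, almost surely $\hat\mu<0$ and $L(\varepsilon S_n)\to0$. This event contains $G$. Bounded convergence and \eqref{eq:measure} give
\begin{align*}
\lim_{n\to\infty}\E[L(\varepsilon S_{\tau\wedge n})]-1\le{}& e^{\varepsilon(\rho+\delta)}-1
+\varepsilon\int_{A\cap\{\tau<\infty\}}\big(L(\varepsilon S_\tau)-1\big)\,d\mathfrak m\\
&-\varepsilon\int_Ge^{-\beta/(\varepsilon r)^2}d\mathfrak m .
\end{align*}
The first integrand is nonnegative and bounded, and it tends to zero pointwise as $\beta\to0$. Because $\mathfrak m(A)<\infty$, dominated convergence shows that the right side is $\varepsilon(\rho+\delta-\mathfrak m(G)+o(1))$. Hence, for every small $\beta$, there is a finite $n$ with
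\[
\eta:=1-\E[L(\varepsilon S_{\tau\wedge n})]>0 .
\]

Fix such $\beta$ and $n$, and any protein knowledge state. Harvest at $\tau\wedge n$, or earlier if the protein reaches $\bar P$. Comparing this policy with an immediate harvest gives
\[
c_2\bar I\,D_n(1)\ge c_2i\eta-nc_u-c_1p-(r_f+c_0)\Pr(\text{protein reaches $\bar P$ within $n$ periods}).
\]
Choose $0<c_u<c_2i\eta/n$ and $0<c_1<\min\{\bar c,c_u/\bar P\}$. The last two terms vanish as $p\to0$, so $D_n(1)>0$ for small $p$. On the other hand, $V_{n-1}\le c_0+c_1\bar P$ implies
\[
c_2\bar I\,D_n(x)\le-c_u+c_1\bar P+c_2\bar Ie^{-x},
\]
which is negative for large $x$. This is a reversal. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:PI}}

Define
\[
\Xi(x)=\chi-\gamma F(x)-e^{-x}g(x)\Big(1+\frac{F(x)}{f(x)}\Big),
\]
so that $\Xi(0)=\chi-\chi^*$. The function $g$ is decreasing, $g(0)>0$, and $(e^{-x}g)'=-e^{-x}g-\gamma f$.

\emph{Sufficiency.} Assume \eqref{eq:PI}. We first show that
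\begin{equation}\label{eq:Xi}
\Xi(x)>\chi-\chi^*\quad\text{whenever } x>0\text{ and } g(x)\ge0 .
\end{equation}
Let $\tilde f(x)=\gamma e^xf(x)$ and $\tilde\mu=\mu_c+\sigma_c^2$. Differentiation gives
\[
\Xi'=\gamma F+e^{-x}g\,\frac Ff\Big(1+\frac{f'}f\Big)
=\frac{e^{-x}F}{f}\Big[\tilde f-g\,\frac{x-\tilde\mu}{\sigma_c^2}\Big].
\]
If $g(x)\ge0$ and $x\le\tilde\mu$, the bracket is positive. Now let $x>\tilde\mu$. The function $\tilde f$ is the $\mathcal N(\tilde\mu,\sigma_c^2)$ density multiplied by $\gamma e^{\mu_c+\sigma_c^2/2}\ge1$. Thus $g(x)=1-\int_{-\infty}^x\tilde f\le\int_x^\infty\tilde f$, and
\[
g(x)\frac{x-\tilde\mu}{\sigma_c^2}<\int_x^\infty\frac{y-\tilde\mu}{\sigma_c^2}\tilde f(y)\,dy=\tilde f(x).
\]
So $\Xi'>0$ on the interval $\{x\ge0:g(x)\ge0\}$, which proves \eqref{eq:Xi}.

We prove \eqref{eq:SC} by induction on $n$. The function $W_{n-1}(y,\xi')+e^{-y}$ is nondecreasing on $(0,\infty)$ for every $\xi'$. This is immediate for $n=1$ or $p'=\bar P$, and follows from the induction hypothesis otherwise. Hence
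\[
U(y)=\E[W_{n-1}(y,\xi')]-(1-e^{-y})^+
\]
is bounded and nondecreasing, vanishes for $y\le0$, and is at least $\kappa$ for $y>0$. Outside a countable set, it is the distribution function of a finite measure $dU$ on $[0,\infty)$ with mass at least $\kappa$ at zero. Put
\[
H(x)=\E[U(x-\Psi)]=\int F(x-y)\,dU(y).
\]
The normal distribution function is log-concave, so $f/F$ is nonincreasing. Therefore
\[
H'(x)=\int f(x-y)\,dU(y)\ge\max\Big\{\frac{f(x)}{F(x)}H(x),\ \kappa f(x)\Big\}.
\]
By \eqref{eq:D} and the independence of $\xi'$ and $\Psi$,
\[
D_n=\gamma H+\gamma F+e^{-x}g-\chi-a(p),\qquad D_n'=\gamma H'-e^{-x}g .
\]
Eliminating $H$ and using $a(p)\ge0$, we obtain
\begin{equation}\label{eq:deriv}
D_n'\ge\max\Big\{\frac fF\,(D_n+\Xi),\ \gamma\kappa f-e^{-x}g\Big\}.
\end{equation}
Let $x>0$ and $D_n(x)\ge0$. If $g(x)\ge0$, the first entry of the maximum is positive by \eqref{eq:Xi}. If $g(x)<0$, the second is positive. So $D_n'>0$ wherever $D_n\ge0$ on $(0,\infty)$, and \eqref{eq:SC} follows.

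\emph{Necessity.} Put $a=a(p)$ and $b=\E[a(p')]$. Every pair $(a,b)\in(0,\infty)^2$ arises from a protein specification. To see this, choose $c_1$ and $p$ to give $a$, and choose $\bar P>p$ with $a(\bar P)>b$. As the center of the protein growth rate runs over $\mathbb R$, $\E[a(p')]$ runs continuously over $(0,a(\bar P))$. Direct calculation gives
\begin{equation}\label{eq:D1}
\begin{gathered}
D_1=\gamma(1+\kappa+b)F+e^{-x}g-\chi-a,\qquad D_1'=\frac fF\,(D_1+a+\Xi),\\
D_1(\infty):=\lim_{x\to\infty}D_1(x)=\gamma(1+\kappa+b)-\chi-a .
\end{gathered}
\end{equation}

Suppose that $\chi<\chi^*$. Choose $x_0>0$ with $\Xi(x_0)<0$, and let $d_0$ be the value of the formula for $D_1(x_0)$ at $a=b=0$. If $d_0>0$, then small $a,b>0$ give $D_1(x_0)>0>D_1(\infty)$, because $\chi>\gamma(1+\kappa)$. If $d_0\le0$, take $0<a<-\Xi(x_0)$ and $b=(a-d_0)/(\gamma F(x_0))$. Then $D_1(x_0)=0$ and $D_1'(x_0)<0$. In both cases there is a reversal. This argument uses only that $f$ is positive and continuous.

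Suppose that $\gamma e^{\mu_c+\sigma_c^2/2}<1$. Then $g$ is bounded below by a positive constant. Fix $b>0$ with $\gamma(1+\kappa+b)>\chi$. The normal tail is $o(e^{-x})$, so for some large $x_0$,
\[
D_1(x_0)-D_1(\infty)=e^{-x_0}g(x_0)-\gamma(1+\kappa+b)(1-F(x_0))>0 .
\]
Taking $a$ slightly above $\gamma(1+\kappa+b)-\chi$ gives $D_1(x_0)>0>D_1(\infty)$, again a reversal. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:large}}

Let $D_n^c$ be the advantage under perfect information on the impurity, with the same protein specification. Put $\Delta_J(x)=D_n(x,\xi,\K_J)-D_n^c(x,\xi)$.

\emph{Step 1: the supremum norm and the Lipschitz constant of $\Delta_J$ tend to zero, uniformly in $\xi$.} Let $X_j$ be $x$ minus the sum of the next $j$ impurity growth rates. The expectation in \eqref{eq:D} equals $\sup_\tau\E_x[Y^\tau]$. Here $\tau$ ranges over the feasible harvesting rules that start at the next epoch and are written as functions of the observed $X_1,X_2,\dots$ and protein history. The variable $Y^\tau$ is the total discounted reward from that epoch on, plus $r_f$, divided by $c_2\bar I$.

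For given $x$ and $\K_J$, later knowledge states are functions of these observations, so the class contains an optimal rule. Neither the class nor the functions $Y^\tau$ depend on $x$ or $J$. Moreover, $|Y^\tau|\le\bar Y$ for a constant $\bar Y$ that is independent of $\tau$ and $\xi$.

The posterior $\K_J$ concentrates at $(\mu_c,\sigma_c)$, and normal laws are continuous in total variation in their parameters. The joint law of the next $n$ impurity growth rates therefore converges in total variation to its perfect-information counterpart. Hence $\sup_{x,\xi}|\Delta_J|\le\epsilon_J$ for some positive $\epsilon_J\to0$.

Given $(\mu,\sigma)$, the expected value of $Y^\tau$ conditional on $X_1$ does not depend on $x$. Thus $x\mapsto\E_x[Y^\tau\mid\mu,\sigma]$ is the convolution of a function bounded by $\bar Y$ with a normal density of variance $\sigma^2$. Its second derivative is at most $2\bar Y/\sigma^2$ in absolute value. Now $\E[\sigma^{-2}]=\lambda_J/\beta_J$, and averages and suprema preserve convexity. So
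\[
x\mapsto\sup_\tau\E_x[Y^\tau]+\bar Y(\lambda_J/\beta_J)x^2
\]
is convex. Under perfect information, the expectation in \eqref{eq:D} is itself such a convolution, so its second derivative is at most $2\bar Y/\sigma_c^2$. It follows that $\Delta_J(x)+Cx^2$ is convex for a constant $C$ independent of $J$ and $\xi$.

Compare the one-sided derivatives at $y=x$ of the convex function $\Delta_J(y)+C(y-x)^2$ with its chords to $x\pm h$. This bounds the one-sided derivatives of $\Delta_J$ by $2\epsilon_J/h+Ch$ in absolute value. The choice $h=\sqrt{\epsilon_J}$ completes Step~1.

Part (ii) follows at once, since the reversal given by Theorem~\ref{thm:PI} consists of two strict inequalities.

\emph{Step 2: proof of (i).} We show by induction on $n$ that, along every sequence converging to $(\mu_c,\sigma_c)$, property \eqref{eq:SC} eventually holds for all $\xi$. Choose $R>0$ such that $\gamma\E[e^\Psi;|\Psi|<R]>1$ under the limiting normal law. The same inequality holds under $\K_J$ for large $J$.

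For large $J$, the function $W_{n-1}(y,\xi',\K_J'(\psi))+e^{-y}$ is nondecreasing on $(0,\infty)$ for all $|\psi|<R$ and all $\xi'$. This is clear for $n=1$. For $n>1$, suppose that it failed along a subsequence at points $|\psi_J|<R$. The states $\K_J'(\psi_J)$ also converge to $(\mu_c,\sigma_c)$, which contradicts the induction hypothesis. Now apply Lemma~\ref{lem:slope} with $v=\one_{(-R,R)}$, using part (i) of that lemma for $|\psi|\ge R$. It shows that $D_n(\cdot,\xi,\K_J)$ is strictly increasing on $[R,\infty)$.

On $[0,R]$, the continuous function $\max\{(f/F)\Xi,\ \gamma\kappa f-e^{-x}g\}$ of the limiting model is positive, by \eqref{eq:Xi} and $\chi>\chi^*$. By compactness and \eqref{eq:deriv}, there is a $\delta>0$, independent of $\xi$, such that
\[
x\in[0,R]\ \text{ and }\ D_n^c(x)\ge-\delta\quad\Longrightarrow\quad(D_n^c)'(x)\ge\delta .
\]
Take $J$ so large that the norm and the Lipschitz constant of $\Delta_J$ are below $\delta/2$. Suppose that $D_n(x_1,\xi,\K_J)\ge0$ with $0<x_1<R$. Then $D_n^c(x_1)>-\delta$, so $D_n^c$ stays above $-\delta$ and has slope at least $\delta$ on $[x_1,R]$. Hence $D_n(\cdot,\xi,\K_J)$ is strictly increasing on $[x_1,R]$ as well as on $[R,\infty)$. This proves \eqref{eq:SC}. \qed

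\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:myopic}}

By \eqref{eq:D1}, the derivative of $D_1(x,\tilde p)$ in $\tilde p$ is a positive multiple of $\gamma F(x)\E[e^\Phi;\tilde pe^\Phi<\bar P]-1$. By \eqref{eq:plow}, it is nonpositive for $\tilde p\ge p$. Thus $D_1(x,\tilde p)\le0$ for $p\le\tilde p<\bar P$. Property \eqref{eq:SC}, established in the proof of Theorem~\ref{thm:PI}, extends this to $D_1(\tilde x,\tilde p)\le0$ for $0<\tilde x\le x$. It also gives $D_1^+\le D_1(\infty)^+\le a(\bar P)$ at every state where continuing is allowed.

From \eqref{eq:D}, $D_n=D_1+\gamma\E[(W_{n-1}-W_0)(x-\Psi,\xi')]$. Let $(X_j,p_j)$ be the state after $j$ further periods. Let $A_j$ be the event that neither $\bar P$ nor $\bar I$ has been reached by then. Iterating the identity and using $\gamma\le1$ gives
\[
D_n^+(x,p)\le\sum_{j=0}^{n-1}\E[D_1^+(X_j,p_j);A_j]\le a(\bar P)\sum_{j=1}^{n-1}\Pr\big(A_j\cap\{p_j<p\ \text{or}\ X_j>x\}\big).
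\]
On $A_j$, each of the events $p_j<p$ and $X_j>x$ requires a sum of $j$ independent normal growth rates to be negative. A union bound and multiplication by $c_2\bar I$ give the result. \qed

\end{document}
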